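\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DAL}{\mathsf{DAL}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\CPC}{\mathsf{CPC}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\BA}{\mathbb{BA}}
\newcommand{\HA}{\mathbb{HA}}
\newcommand{\KA}{\mathbb{KA}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\Fb}{\mathsf{F}}
\newcommand{\Eq}{\mathsf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

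\title{Deontic Action Logics:\\ Finite Algebras, Complexity, and Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Areces, Cassano, Castro and Fervari gave algebraic completeness theorems for Segerberg's deontic action logic and four of its variants. We strengthen these theorems and extend them to logics $\DAL(\K,M)$. Here $M$ is any intermediate logic, and $\K$ is any quasi-variety of join-semilattices with zero and finitely many further operations. The original algebras do not validate all the equality axioms. We identify the missing conditions and prove soundness and strong completeness with them in place.
Suppose next that the members of $\K$ have a meet operation. Then finite algebras suffice exactly when $M$ has the finite model property and $\K$ is generated by its finite members. The logic is decidable exactly when $M$ and the quasi-equational theory of $\K$ are. If that theory is in coNP, the logic is polynomially equivalent to $M$, whatever $M$ is.
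We also show that the three intuitionistic variants are PSPACE-complete, and that among the logics with $\K$ a non-trivial quasi-variety of Heyting algebras, exactly seven have Craig interpolation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A norm may concern what is the case, or it may concern what is done. Segerberg's logic $\DAL$~\cite{Seg82} deals with norms of the second kind. Its actions form a Boolean algebra, in which the permitted and the forbidden actions form two ideals that share only the impossible action. Segerberg proved completeness for this semantics; see~\cite{CCFA19} for the statement with premises. Trypuz and Kulicki~\cite{TK15} compared several extensions of the logic. Castro and Maibaum~\cite{CM14} gave a polynomial-space tableau procedure for a related classical logic with action modalities.

Castro, Cassano, Fervari and Areces~\cite{CCFA21} recast $\DAL$ in terms of two-sorted algebras, with one sort for actions and one for formulas. In~\cite{ACCF25} the same authors add proposition symbols and allow either sort to be a Heyting algebra. Their main results state that $\DAL$ and the four resulting variants are sound and complete for the matching classes of algebras. Their countermodels are infinite Lindenbaum--Tarski algebras, so no decision procedure results. They leave Kleene and relation algebras of actions for further work.

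The next example shows the kind of question that an algebraic semantics should help to answer.

\begin{example}\label{ex:intro}
Suppose that some way of sharing a file is also a way of leaking it. Classically, it follows that sharing is not permitted or that leaking is not forbidden:
\[
\lnot(\mathsf{share}\sqcap\mathsf{leak}=0)\to(\lnot\Pm(\mathsf{share})\lor\lnot\Fb(\mathsf{leak})).
\]
How much classical reasoning does this need? When the formula is not provable, does a finite algebra refute it?
\end{example}

\medskip\noindent\textbf{Proposal.}
We treat both the class $\K$ of action algebras and the intermediate logic $M$ of formulas as parameters of one logic $\DAL(\K,M)$. We then construct its algebras directly from members of $\K$ and algebras for $M$. The construction leaves the algebra of formulas unchanged. This lets us read off properties of the combined logic from those of its two components.

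\medskip\noindent\textbf{Contributions.}
Let $\K$ be a quasi-variety of join-semilattices with zero and finitely many further operations, and let $Q(\K)$ be its quasi-equational theory.
\begin{enumerate}
\item The soundness statements of~\cite{ACCF25} fail for the algebras as defined there (Example~\ref{ex:unsound}). We determine exactly which of those algebras validate the logic. We prove that every $\DAL(\K,M)$ is strongly complete for the corrected class (Theorem~\ref{th:complete}).
\item If $\K$ has meets, then $\DAL(\K,M)$ is complete for \emph{finite} algebras iff $M$ has the finite model property and $\K$ is generated by its finite members. It is decidable iff $M$ and $Q(\K)$ are (Theorem~\ref{th:main}).
\item If $\K$ has meets, then $\DAL(\K,M)$ is polynomially equivalent to $M$ for \emph{every} $M$ iff $Q(\K)$ is in coNP (Theorem~\ref{th:poly}).
\item The three intuitionistic logics of~\cite{ACCF25} are PSPACE-complete, and they are complete for finite relational models (Theorems~\ref{th:five} and~\ref{th:kripke}).
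\item If $\K$ is a non-trivial quasi-variety of Heyting algebras, then $\DAL(\K,M)$ has Craig interpolation iff $\K$ is the class of Boolean algebras and $M$ has Craig interpolation (Theorem~\ref{th:interp}).
\item With Kleene algebras of actions the logic is undecidable. If all equations have the form $\alpha=0$, and $M$ is classical or intuitionistic logic, it becomes PSPACE-complete (Theorem~\ref{th:kleene}).
\end{enumerate}

Our logics are two-layered in the sense of Cintula and Noguera~\cite{CN14}. It is a standard method in that area to treat modal atoms as proposition symbols subject to a side theory; see, e.g.,~\cite{BFKM23}. We follow this method. The work lies in showing that a finite side theory on the atoms of the given formula is enough for every $M$, and in compressing that theory to polynomial size. Other borrowed ideas are credited where they are used.

\medskip\noindent\textbf{Structure of the Paper.}
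Section~\ref{sec:logics} defines the logics. Section~\ref{sec:algebra} contains the general results. Section~\ref{sec:particular} turns to Boolean, Heyting and Kleene algebras of actions. Section~\ref{sec:final} lists what remains open.

\section{Deontic Action Logics}\label{sec:logics}

We first fix the two parameters, and then the language, semantics and axioms that depend on them.

\paragraph{Parameters.}
An \emph{action class} is a quasi-variety $\K$ in a finite signature containing $\sqcup$ and $0$, such that these operations make every member a join-semilattice with least element. It is \emph{lattice-based} if the signature also contains an operation $\sqcap$ that is the meet in every member. We fix a set $\mathrm{Ax}(\K)$ of quasi-equations defining $\K$, consisting of equations if $\K$ is a variety. We write $Q(\K)$ for the set of all quasi-equations, with any finite number of premises, that are valid in $\K$. The class $\K$ is \emph{generated by its finite members} if every quasi-equation outside $Q(\K)$ fails in a finite member.

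An \emph{intermediate logic} is a set $M$ of propositional formulas, closed under substitution and modus ponens, that lies between intuitionistic logic $\IPC$ and classical logic $\CPC$. An \emph{$M$-algebra} is a Heyting algebra validating $M$. Every formula outside $M$ fails in some $M$-algebra, and $M$ has the \emph{finite model property} (FMP) if a finite one can always be found~\cite{CZ97}. Factoring by the filter generated by the value of $\theta$ gives the following fact.
\begin{itemize}
\item[$(*)$] We have $(\theta\to\chi)\notin M$ iff some valuation $g$ in an $M$-algebra has $g(\theta)=\top$ and $g(\chi)\neq\top$. The algebra can be taken finite if $M$ has the FMP.
\end{itemize}
Throughout, $\K$ is an action class and $M$ is an intermediate logic.

\paragraph{Language.}
\emph{Actions} $\alpha,\beta,\dots$ are the terms in the signature of $\K$ over countably many basic action symbols $\sa,\sbb,\dots$. An \emph{atom} is an expression $\alpha=\beta$, $\Pm(\alpha)$ or $\Fb(\alpha)$. \emph{Formulas} are built from atoms and countably many proposition symbols using $\land,\lor,\to,\bot,\top$, with $\lnot$ and $\leftrightarrow$ as the usual abbreviations. Proposition symbols do not count as atoms.

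\paragraph{Semantics of Atoms.}
An \emph{ideal} of $\bA\in\K$ is a set $I$ containing $0$ such that $a\sqcup b\in I$ iff $a,b\in I$. A \emph{Segerberg structure} is a triple $\langle\bA,P,F\rangle$, where $\bA\in\K$ and $P,F$ are ideals with $P\cap F=\{0\}$. Under a valuation $v$ of the actions in $\bA$, the atoms $\alpha=\beta$, $\Pm(\alpha)$ and $\Fb(\alpha)$ are true iff, respectively, $v(\alpha)=v(\beta)$, $v(\alpha)\in P$ and $v(\alpha)\in F$.

Let $S$ be a finite set of atoms and $q$ an atom. We write $S\vDash q$ if $q$ is true in every structure, under every valuation, that makes $S$ true. A structure with a valuation making $S$ true and $q$ false is a \emph{witness} for $S\nvDash q$.

\paragraph{Axiomatization.}
The logic $\DAL(\K,M)$ has modus ponens as its only rule, and the following axioms.
\begin{itemize}[leftmargin=3em]
\item[M.] All substitution instances of members of $M$.
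\item[K.] All instances $(\bigwedge_i\alpha_i=\beta_i)\to\alpha=\beta$ of members of $\mathrm{Ax}(\K)$.
\item[E1.] $\alpha=\alpha$.
\item[E2.] $(\alpha=\beta\land\varphi)\to\varphi'$, where $\varphi'$ is $\varphi$ with some occurrences of $\alpha$ replaced by $\beta$.
\item[D1.] $\Pm(\alpha\sqcup\beta)\leftrightarrow(\Pm(\alpha)\land\Pm(\beta))$.
\item[D2.] $\Fb(\alpha\sqcup\beta)\leftrightarrow(\Fb(\alpha)\land\Fb(\beta))$.
\item[D3.] $(\Pm(\alpha)\land\Fb(\alpha))\leftrightarrow\alpha=0$.
\end{itemize}
We write $\Gamma\vdash\varphi$ for derivability from premises. The deduction theorem holds.

Let $\HA$ be the variety of Heyting algebras and $\BA$ its subvariety of Boolean algebras, with $\bar\alpha$ for the pseudo-complement. Up to the choice of primitive connectives and of axioms for the two components, the four variants in~\cite{ACCF25} are
\begin{align*}
\DAL(\mathsf{Prop})&=\DAL(\BA,\CPC), & \DAL(\mathsf{IPL})&=\DAL(\BA,\IPC),\\
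\DAL(\mathsf{IAL})&=\DAL(\HA,\CPC), & \DAL(\mathsf{INT})&=\DAL(\HA,\IPC).
\end{align*}
The logic $\DAL$ is the fragment of $\DAL(\mathsf{Prop})$ without proposition symbols, since these can be replaced by $\top$ throughout a proof. As in~\cite{ACCF25}, we do not assume $\lnot(0=1)$.

\section{Deontic Action Logics via Coherent Algebras}\label{sec:algebra}

We begin by finding the right class of algebras. We then show how to assemble such algebras from Segerberg structures. The results on finite algebras, decidability and complexity all rest on this construction.

\subsection{Algebraizing the Logics}

The following is~\cite[Def.~14]{ACCF25}, with the two components taken as parameters.

\begin{definition}
A \emph{deontic action algebra} is a tuple $\bD=\langle\bA,\bH,\Eq,\Pm,\Fb\rangle$, where $\bA\in\K$, $\bH$ is an $M$-algebra, and $\Eq:A^2\to H$ and $\Pm,\Fb:A\to H$ satisfy
\begin{align*}
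&1.\ \Pm(a\sqcup b)=\Pm(a)\land\Pm(b), &&4.\ \Eq(a,b)\land\Pm(a)\le\Pm(b),\\
&2.\ \Fb(a\sqcup b)=\Fb(a)\land\Fb(b), &&5.\ \Eq(a,b)\land\Fb(a)\le\Fb(b),\\
&3.\ \Pm(a)\land\Fb(a)=\Eq(a,0), &&6.\ \Eq(a,b)=\top\text{ iff }a=b.
\end{align*}
It is \emph{finite} if $A$ and $H$ are. An \emph{interpretation} $h$ sends basic action symbols to $A$ and proposition symbols to $H$. It extends homomorphically to actions and formulas, with $\Eq$ interpreting $=$. It \emph{refutes} $\varphi$ if $h(\varphi)\ne\top$.
\end{definition}

These conditions say too little about $\Eq$.

\begin{example}\label{ex:unsound}
Let $\bA$ and $\bH$ be the Boolean algebras with two and four elements, and let $u\in H\setminus\{\bot,\top\}$. Put
\[
\Pm(0)=\Fb(0)=\Eq(0,0)=\Eq(1,1)=\top,\qquad \Pm(1)=\Fb(1)=\Eq(1,0)=u,\qquad \Eq(0,1)=\bot.
\]
Conditions 1--6 hold. Take $h(\sa)=1$ and $h(\sbb)=0$. The instance $(\sa=\sbb\land\sa=1)\to\sbb=1$ of E2 then has the value $\lnot u\neq\top$. Boolean algebras are Heyting algebras, so none of $\DAL$ and its four variants is sound for the class defined by 1--6.
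\end{example}

\begin{definition}
A deontic action algebra is \emph{coherent} if it also satisfies:
\begin{enumerate}[start=7]
\item $\Eq(a,b)\land\Eq(a,c)\le\Eq(b,c)$;
\item $\bigwedge_i\Eq(a_i,b_i)\le\Eq(o(\vec a),o(\vec b))$ for each operation $o$ of $\bA$;
\item $\bigwedge_i\Eq(s_i(\vec a),t_i(\vec a))\le\Eq(s(\vec a),t(\vec a))$ for each member of $\mathrm{Ax}(\K)$, with premises $s_i=t_i$ and conclusion $s=t$.
\end{enumerate}
A \emph{weakly coherent} algebra is defined in the same way, with 6 weakened to $\Eq(a,a)=\top$.
\end{definition}

Condition 9 is automatic when $\K$ is a variety. From 7 and $\Eq(a,a)=\top$ we get $\Eq(a,b)=\Eq(b,a)$ and $\Eq(a,b)\land\Eq(b,c)\le\Eq(a,c)$. By passing to characteristic functions, every Segerberg structure becomes a coherent algebra with $\bH=\mathbf 2$. In the other direction, every coherent algebra yields a family of Segerberg structures, which we call its \emph{fibres}.

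\begin{lemma}\label{lem:fibre}
Let $\bD$ be weakly coherent, with an interpretation $h$, and let $G$ be a filter of $\bH$. Put $a\sim_G b$ iff $\Eq(a,b)\in G$.
\begin{enumerate}
\item The triple $\bD_G=\langle\bA/{\sim_G},\{[a]:\Pm(a)\in G\},\{[a]:\Fb(a)\in G\}\rangle$ is a Segerberg structure. Under the valuation induced by $h$, an atom $q$ is true in it iff $h(q)\in G$.
\item Replacing $\bA$ by $\bA/{\sim_{\{\top\}}}$ turns $\bD$ into a coherent algebra, and changes the value of no formula.
\end{enumerate}
\end{lemma}
\begin{proof}
By 7 and 8, $\sim_G$ is a congruence, and by 9 the quotient is in $\K$. By 4 and 5, whether $\Pm(a)$ or $\Fb(a)$ belongs to $G$ depends only on $[a]$. By 3, the two sets intersect exactly in $\{[0]\}$, and by 1 and 2 they are ideals. The claim about atoms is now immediate.

For the second item, 4, 5 and 7 show that $\Pm$, $\Fb$ and $\Eq$ factor through $\sim_{\{\top\}}$. The quotient inherits 1--5 and 7--9, and satisfies 6 by construction.
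\end{proof}

\begin{theorem}[Soundness and strong completeness]\label{th:complete}
We have $\Gamma\vdash\varphi$ iff every interpretation in a coherent algebra that sends all members of $\Gamma$ to $\top$ also sends $\varphi$ to $\top$. Moreover, a deontic action algebra validates all theorems iff it is coherent.
\end{theorem}
\begin{proof}
\emph{Soundness.} Modus ponens preserves the value $\top$. Each axiom other than E2 is valid by the corresponding clause of the definitions. For E2, let $e=\Eq(h(\alpha),h(\beta))$. Suppose $\gamma'$ comes from an action $\gamma$ by replacing some occurrences of $\alpha$ by $\beta$. Induction on $\gamma$, using 8, gives $e\le\Eq(h(\gamma),h(\gamma'))$. By 4, 5 and 7, we get $e\land h(q)=e\land h(q')$ whenever $q'$ comes from an atom $q$ in this way. The relation $e\land x=e\land y$ is a congruence of $\bH$. Hence $e\land h(\varphi)=e\land h(\varphi')\le h(\varphi')$.

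\emph{Necessity of coherence.} Condition 7 expresses the validity of $(\alpha=\beta\land\alpha=\gamma)\to\beta=\gamma$, an instance of E2. The formula for 8 follows from $o(\vec\alpha)=o(\vec\alpha)$ by repeated use of E2. The formula for 9 is axiom K.

\emph{Completeness.} We relativize the Lindenbaum--Tarski construction of~\cite{ACCF25} to $\Gamma$. Identify $\alpha$ with $\beta$ if $\Gamma\vdash\alpha=\beta$, and $\psi$ with $\chi$ if $\Gamma\vdash\psi\leftrightarrow\chi$. By M, E1 and E2, this is a congruence of the two-sorted term algebra. In the quotient, the actions form a member of $\K$ by axiom K, and the formulas form an $M$-algebra by axiom M. Conditions 1--5 and 7--9 hold because the corresponding formulas are theorems, and 6 holds by definition. The canonical interpretation sends $\psi$ to $\top$ iff $\Gamma\vdash\psi$.
\end{proof}

By Lemma~\ref{lem:fibre}(2), the theorems are also valid in weakly coherent algebras. We record three further consequences.

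\begin{corollary}\label{cor:basic}
\leavevmode
\begin{enumerate}
\item $S\vDash q$ iff $\vdash\bigwedge S\to q$. If this formula is refuted in a finite coherent algebra, then $S\nvDash q$ has a finite witness.
\item A quasi-equation, read as a formula, is a theorem iff it belongs to $Q(\K)$.
\item Replacing every atom of a theorem by $\top$ gives a member of $M$. In particular, a formula without atoms is a theorem iff it belongs to $M$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) A witness for $S\nvDash q$ is a coherent algebra refuting the formula. Conversely, if $h$ refutes it in $\bD$, then $\bD_G$ is a witness, where $G$ is generated by $h(\bigwedge S)$.
(2) This follows from (1), since every $\bA\in\K$ carries the structure $\langle\bA,\{0\},\{0\}\rangle$.
(3) Apply soundness to an arbitrary $M$-algebra $\bH$, the one-element $\bA$, and maps $\Eq,\Pm,\Fb$ with constant value $\top$.
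\end{proof}

\subsection{Building Algebras from Segerberg Structures}

Let $\Delta$ be a finite set of atoms. For $S\subseteq\Delta$, put $\cl(S)=\{q\in\Delta:S\vDash q\}$, and call $S$ \emph{closed} if $S=\cl(S)$. The next lemma says that any assignment of values to $\Delta$ that respects $\vDash$ is realized in a coherent algebra. The map $\mu$ in its proof adapts the usual way of extending a meet-homomorphism into a frame~\cite{BL70}. Only finite joins are needed here, so $\bH$ does not have to be completed.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\bH$ be an $M$-algebra. Let $g:\Delta\to H$ satisfy $\bigwedge_{r\in S}g(r)\le g(q)$ whenever $S\subseteq\Delta$ and $q\in\cl(S)$. Then there are a coherent algebra $\langle\bA,\bH,\Eq,\Pm,\Fb\rangle$ and an interpretation $h$ of the actions such that $h(q)=g(q)$ for all $q\in\Delta$. If every instance of $S\nvDash q$ within $\Delta$ has a finite witness, then $\bA$ can be taken finite.
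\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of closed subsets of $\Delta$. A product of Segerberg structures is a Segerberg structure, and an atom is true in it iff it is true in every factor. For $S\in\mathcal C$, choose a witness for $S\nvDash q$ for each $q\in\Delta\setminus S$, and take their product. The empty product is the one-element structure. We obtain a structure $\langle\bA_S,P_S,F_S\rangle$ and a valuation $v_S$ under which the true members of $\Delta$ are exactly those of $S$.

Write $\hat g(S)=\bigwedge_{r\in S}g(r)$. The hypothesis says that $\hat g(\cl(S))=\hat g(S)$. For $X\subseteq\mathcal C$, define
\[
\Box X=\{S\in\mathcal C:\text{every closed }T\supseteq S\text{ is in }X\},\qquad
\mu(X)=\bigvee_{S\in\Box X}\hat g(S).
\]
The map $\mu$ is monotone, and $\mu(\mathcal C)\ge\hat g(\cl(\emptyset))=\top$. If $S\in\Box X$ and $T\in\Box Y$, then $\cl(S\cup T)\in\Box(X\cap Y)$. So, by distributivity,
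\[
\mu(X)\land\mu(Y)=\bigvee_{S\in\Box X,\;T\in\Box Y}\hat g(\cl(S\cup T))\le\mu(X\cap Y).
\]
Thus $\mu$ preserves all finite meets, including the empty one.

Let $\bA=\prod_{S\in\mathcal C}\bA_S$, and put
\[
\Eq(a,b)=\mu\{S:a_S=b_S\},\qquad \Pm(a)=\mu\{S:a_S\in P_S\},\qquad \Fb(a)=\mu\{S:a_S\in F_S\}.
\]
Each of the conditions 1--5, 7--9 and $\Eq(a,a)=\top$ is an equality or an inequality between finite meets. The corresponding relation between intersections of subsets of $\mathcal C$ holds, because every coordinate is a Segerberg structure. Applying $\mu$ shows that the algebra is weakly coherent.

Let $h(\sa)=(v_S(\sa))_{S\in\mathcal C}$. For $q\in\Delta$ we have
\[
h(q)=\mu\{S\in\mathcal C:q\in S\}=\bigvee\{\hat g(S):q\in S\in\mathcal C\}=g(q).
\]
Indeed, each term of the join is at most $g(q)$, and $S=\cl(\{q\})$ attains this value. Finally, apply Lemma~\ref{lem:fibre}(2). If the chosen witnesses are finite, so is the resulting algebra of actions.
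\end{proof}

Let $\varphi$ be a formula and $\Delta$ its set of atoms. Let $\varphi^\circ$ result from replacing each $q\in\Delta$ by a new proposition symbol $x_q$, and define
\[
\Theta_\varphi=\bigwedge\Big\{\big(\textstyle\bigwedge_{r\in S}x_r\big)\to x_q\;:\;S\subseteq\Delta,\ q\in\cl(S)\Big\}.
\]

\begin{theorem}[Reduction]\label{th:reduction}
A formula $\varphi$ is a theorem of $\DAL(\K,M)$ iff $(\Theta_\varphi\to\varphi^\circ)\in M$.
\end{theorem}
\begin{proof}
If the implication is in $M$, substitute $q$ for $x_q$ in it. The antecedent becomes a theorem by Corollary~\ref{cor:basic}(1), and so $\vdash\varphi$.

Otherwise, $(*)$ gives a valuation $g$ in an $M$-algebra $\bH$ with $g(\Theta_\varphi)=\top$ and $g(\varphi^\circ)\ne\top$. Apply Lemma~\ref{lem:glue} to $q\mapsto g(x_q)$, and let $h$ agree with $g$ on proposition symbols. Then $h(\varphi)=g(\varphi^\circ)\ne\top$, so $\varphi$ is not a theorem.
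\end{proof}

\begin{example}
Let $\K=\BA$ and return to Example~\ref{ex:intro}. The only non-trivial consequence among its three atoms leads from $\Pm(\mathsf{share})$ and $\Fb(\mathsf{leak})$ to $\mathsf{share}\sqcap\mathsf{leak}=0$. Hence the formula is a theorem iff $M$ contains $((x\land y)\to z)\to(\lnot z\to(\lnot x\lor\lnot y))$. This holds iff $M$ contains De Morgan's law $\lnot(x\land y)\to(\lnot x\lor\lnot y)$.
\end{example}

\subsection{Finite Algebras and Decidability}

We say that $\DAL(\K,M)$ has the FMP if every non-theorem is refuted in a finite coherent algebra. For a set $\Lambda$ of atoms, a \emph{$\Lambda$-formula} is one whose atoms all belong to $\Lambda$.

\begin{proposition}\label{prop:transfer}
Let $\Lambda$ be a set of atoms.
\begin{enumerate}
\item Suppose $M$ has the FMP and every instance of $S\nvDash q$ within $\Lambda$ has a finite witness. Then every unprovable $\Lambda$-formula is refuted in a finite coherent algebra.
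\item If $M$ is decidable and $\vDash$ is decidable on $\Lambda$, then provability of $\Lambda$-formulas is decidable.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), both $\bH$ and $\bA$ can be taken finite in the proof of Theorem~\ref{th:reduction}. For (2), $\Theta_\varphi$ is computable from $\varphi$.
\end{proof}

When actions have meets, the relation $\vDash$ can be expressed without the deontic operators.

\begin{lemma}\label{lem:elim}
Let $\K$ be lattice-based. From $S$ and $q$ one can compute in polynomial time a quasi-equation $\varepsilon(S,q)$ that fails in an algebra $\bA\in\K$ iff $\bA$ underlies a witness for $S\nvDash q$.
\end{lemma}
\begin{proof}
Let $\pi$ be the join of the actions $\alpha$ with $\Pm(\alpha)\in S$, and $\varrho$ the join of those with $\Fb(\alpha)\in S$. An empty join is $0$. The premises of $\varepsilon(S,q)$ are the equations in $S$ and $\pi\sqcap\varrho=0$. Its conclusion is $q$ if $q$ is an equation, $\alpha\sqcup\pi=\pi$ if $q$ is $\Pm(\alpha)$, and $\alpha\sqcup\varrho=\varrho$ if $q$ is $\Fb(\alpha)$.

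If $v$ refutes $\varepsilon(S,q)$ in $\bA$, then the principal ideals of $v(\pi)$ and $v(\varrho)$ give a witness. Conversely, a witness has $v(\pi)\in P$ and $v(\varrho)\in F$. So $v(\pi\sqcap\varrho)\in P\cap F=\{0\}$, and the premises hold. The conclusion would make $q$ true, so it fails.
\end{proof}

\begin{theorem}[Completeness for finite algebras]\label{th:main}
Let $\K$ be lattice-based.
\begin{enumerate}
\item $\DAL(\K,M)$ has the FMP iff $M$ has the FMP and $\K$ is generated by its finite members.
\item $\DAL(\K,M)$ is decidable iff $M$ and $Q(\K)$ are decidable.
\end{enumerate}
The implications from left to right hold for every action class.
\end{theorem}
\begin{proof}
From right to left, combine Lemma~\ref{lem:elim} with Proposition~\ref{prop:transfer}.

For the converse, Corollary~\ref{cor:basic} shows that $M$ and $Q(\K)$ are fragments of the logic, which gives (2). Suppose the logic has the FMP. A propositional formula outside $M$ is refuted in a finite coherent algebra, and hence in a finite $M$-algebra. A quasi-equation outside $Q(\K)$ is also refuted in a finite coherent algebra. By Corollary~\ref{cor:basic}(1), it then fails in a finite member of $\K$.
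\end{proof}

\subsection{The Cost of Adding Actions}

The formula $\Theta_\varphi$ can be exponentially longer than $\varphi$. In classical logic, a constraint in NP can be written concisely by using auxiliary symbols for its certificates. For a general $M$ there is an obstacle: proposition symbols are persistent, whereas certificates need not vary monotonically with the input.

We get around this by using separate auxiliary symbols for each possible number of true inputs. The device comes from Berkowitz's slice functions in circuit complexity~\cite{Ber82}; see~\cite{AGP02} for a use of slices in proof complexity.

A \emph{lattice term} is a formula built from proposition symbols using only $\land,\lor,\bot,\top$. Let $g$ be a valuation in a Heyting algebra and $G$ a prime filter. Let $g_G$ be the classical valuation that makes $z$ true iff $g(z)\in G$. This equivalence extends from symbols to lattice terms. The prime filter theorem therefore gives the following fact.
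\begin{itemize}
\item[$(**)$] A conjunction of implications between lattice terms has value $\top$ under $g$ iff it is classically true under $g_G$ for every prime filter $G$.
\end{itemize}

\begin{lemma}\label{lem:slice}
Let $B(x_1,\dots,x_n,y_1,\dots,y_m)$ be in conjunctive normal form, and let $C$ be the set of $c\in\{0,1\}^n$ such that $B(c,d)$ holds for some $d$. One can compute in polynomial time a formula $\Xi$, in $x_1,\dots,x_n$ and new symbols, such that the following are equivalent for every valuation $g$ of $x_1,\dots,x_n$ in a Heyting algebra:
\begin{enumerate}[label=(\alph*)]
\item $g$ extends to a valuation in the same algebra that sends $\Xi$ to $\top$;
\item $(g_G(x_1),\dots,g_G(x_n))\in C$ for every prime filter $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take new symbols $t_{i,k}$ for $0\le i\le n$ and $0\le k\le n+1$, and $y^k_j$ for $0\le k\le n$ and $1\le j\le m$. The formula $\Xi$ is a conjunction of two groups of formulas. The first group consists of
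\[
t_{i,0}\leftrightarrow\top,\qquad t_{0,k}\leftrightarrow\bot\quad(k\ge1),\qquad
t_{i,k}\leftrightarrow\big(t_{i-1,k}\lor(t_{i-1,k-1}\land x_i)\big)\quad(i,k\ge1).
\]
For the second group, write each clause of $B$ as $\bigwedge U\to\bigvee V$, where $U$ and $V$ are sets of symbols. For each clause and each $k\le n$, include
\[
\big(t_{n,k}\land\textstyle\bigwedge U^k\big)\to\big(t_{n,k+1}\lor\bigvee V^k\big),
\]
where the superscript renames every $y_j$ to $y^k_j$.

Fact $(**)$ applies to $\Xi$. Classically, the first group says that $t_{i,k}$ is true iff at least $k$ of $x_1,\dots,x_i$ are. The second then says that $B(\vec x,\vec y^{\,k})$ holds when exactly $k$ of the $x_i$ are true. Hence (a) implies (b).

Assume (b). For each $c\in\{0,1\}^n$ choose $d(c)\in\{0,1\}^m$, so that $B(c,d(c))$ holds whenever $c\in C$. Let $|c|$ be the number of ones in $c$. We assign a Boolean function of $c$ to each new symbol. To $t_{i,k}$ we assign the threshold function just described, and to $y^k_j$ the function
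\[
c\mapsto\begin{cases}0&\text{if }|c|<k,\\ d(c)_j&\text{if }|c|=k,\\ 1&\text{if }|c|>k.\end{cases}
\]
For $c\in C$, these values satisfy $\Xi$. All the functions are monotone, since $c<c'$ implies $|c|<|c'|$. So each is defined by a lattice term in $x_1,\dots,x_n$. Extend $g$ by giving each new symbol the value of its term. For every prime filter $G$, the valuation $g_G$ then gives the new symbols the values of our functions at $(g_G(x_1),\dots,g_G(x_n))$. By (b) and $(**)$, $g(\Xi)=\top$.
\end{proof}

The lattice terms in this proof may be very long, but they do not occur in $\Xi$. Below, \emph{polynomially equivalent} means inter-reducible by polynomial-time many-one reductions.

\begin{theorem}\label{th:poly}
Let $\K$ be lattice-based. Then $\DAL(\K,M)$ is polynomially equivalent to $M$ for every intermediate logic $M$ iff $Q(\K)$ is in $\mathrm{coNP}$.
\end{theorem}
\begin{proof}
Both $M$ and $Q(\K)$ reduce to $\DAL(\K,M)$ by Corollary~\ref{cor:basic}. Taking $M=\CPC$ gives the implication from left to right.

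Suppose $Q(\K)$ is in coNP, and let $\Delta$ be the set of atoms of $\varphi$. A set $S\subseteq\Delta$ is closed iff $\varepsilon(S,q)\notin Q(\K)$ for all $q\in\Delta\setminus S$. This is an NP property of $(\Delta,S)$. By the Cook--Levin construction, we can compute from $\Delta$ in polynomial time a conjunctive normal form $B((x_q)_{q\in\Delta},\vec y)$ whose set $C$ consists of the characteristic vectors of the closed sets. Let $\Xi$ be given by Lemma~\ref{lem:slice}, with new symbols that do not occur in $\varphi^\circ$.

By $(**)$, condition (b) of that lemma says exactly that $g(\Theta_\varphi)=\top$. So $(*)$ shows that $\Theta_\varphi\to\varphi^\circ$ is in $M$ iff $\Xi\to\varphi^\circ$ is. By Theorem~\ref{th:reduction}, the map $\varphi\mapsto(\Xi\to\varphi^\circ)$ is the required reduction.
\end{proof}

In particular, Boolean actions add nothing to the complexity of any intermediate logic. For harder action classes we use the familiar depth-first search for Kripke models, in the style of Ladner~\cite{Lad77}.

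\begin{proposition}\label{prop:pspace}
Let $M$ be $\IPC$ or $\CPC$. If $\vDash$ is decidable in polynomial space on a set $\Lambda$ of atoms, then so is provability of $\Lambda$-formulas.
\end{proposition}
\begin{proof}
Closedness can be tested in polynomial space. We apply Theorem~\ref{th:reduction} without writing down $\Theta_\varphi$. For $\CPC$, evaluate $\varphi^\circ$ under each classical valuation for which $\{q:x_q\text{ is true}\}$ is closed.

For $\IPC$, let $\Phi$ be the set of subformulas of $\varphi^\circ$, together with $\top$. A \emph{type} is a set $T\subseteq\Phi$ with the following properties.
\begin{itemize}
\item $\top\in T$, $\bot\notin T$, and $\{q:x_q\in T\}$ is closed.
\item A conjunction in $\Phi$ is in $T$ iff both conjuncts are, and a disjunction iff some disjunct is.
\item For $(\psi\to\chi)\in\Phi$: if $\chi\in T$ then $(\psi\to\chi)\in T$, and if $\psi,(\psi\to\chi)\in T$ then $\chi\in T$.
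\end{itemize}
Call a type $T$ \emph{good} if, for each $(\psi\to\chi)\in\Phi\setminus T$ with $\psi\notin T$, some good type includes $T\cup\{\psi\}$ and omits $\chi$. This is a recursion on $|\Phi\setminus T|$, so it can be evaluated in polynomial space.

Order the good types by inclusion, and let each force the symbols it contains. By induction on formulas, $T$ forces exactly those members of $\Phi$ that it contains. It also forces $\Theta_\varphi$, by closedness. Conversely, take a Kripke model in which $\Theta_\varphi$ holds everywhere. The members of $\Phi$ forced at a world form a type, and this type is good by induction on the number of members of $\Phi$ not forced there. Hence $(\Theta_\varphi\to\varphi^\circ)\notin\IPC$ iff some good type omits $\varphi^\circ$.
\end{proof}

\section{Particular Algebras of Actions}\label{sec:particular}

We now apply the general results, first to the logics of~\cite{ACCF25} and their relatives, and then to actions with composition and iteration.

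\subsection{Boolean and Heyting Algebras of Actions}

For an intermediate logic $L$, let $\K_L$ be the variety of $L$-algebras, regarded as an action class. A quasi-equation with premises $s_i=t_i$ and conclusion $s=t$ fails in some $L$-algebra iff the formula $\bigwedge_i(s_i\leftrightarrow t_i)\to(s\leftrightarrow t)$ does. The argument is the one for $(*)$, and it applies equally to finite $L$-algebras. So $Q(\K_L)$ is polynomially equivalent to $L$, and $\K_L$ is generated by its finite members iff $L$ has the FMP.

\begin{theorem}\label{th:five}
The logic $\DAL(\K_L,M)$ has the FMP iff both $L$ and $M$ do, and it is decidable iff both $L$ and $M$ are. In particular, $\DAL$ and its four variants have the FMP. The logics $\DAL$ and $\DAL(\mathsf{Prop})$ are $\mathrm{coNP}$-complete, while $\DAL(\mathsf{IPL})$, $\DAL(\mathsf{IAL})$ and $\DAL(\mathsf{INT})$ are $\mathrm{PSPACE}$-complete.
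\end{theorem}
\begin{proof}
The first claim is an instance of Theorem~\ref{th:main}. Both $\CPC$ and $\IPC$ have the FMP. Moreover, $\CPC$ is coNP-complete and $\IPC$ is PSPACE-complete~\cite{Sta79}. The upper bounds now follow from Theorem~\ref{th:poly}, Lemma~\ref{lem:elim} and Proposition~\ref{prop:pspace}. For the lower bounds, Corollary~\ref{cor:basic} reduces both $M$ and $L$ to the logic. The reduction of $L$ sends $\alpha$ to $\alpha=1$, and so uses no proposition symbols.
\end{proof}

The bound for the two classical logics is as expected, and is included for comparison.

\paragraph{Relational Models.}
The intuitionistic variants have only an algebraic semantics in~\cite{ACCF25}. Fibres provide a relational one. For a poset $X$, let $\Up(X)$ be the Heyting algebra of its upsets.

\begin{definition}
A \emph{relational model} consists of posets $W$ and $X$, disjoint upsets $P,F$ of $X$, an order-reversing map $R:W\to\Up(X)$, and a valuation $v$ of actions in $\Up(X)$ and of proposition symbols in $\Up(W)$. Connectives have their Kripke clauses on $W$, and
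\begin{align*}
w\Vdash\alpha=\beta&\quad\text{iff}\quad v(\alpha)\cap R(w)=v(\beta)\cap R(w),\\
w\Vdash\Pm(\alpha)&\quad\text{iff}\quad v(\alpha)\cap R(w)\subseteq P,\\
w\Vdash\Fb(\alpha)&\quad\text{iff}\quad v(\alpha)\cap R(w)\subseteq F.
\end{align*}
We require $X$ to be discretely ordered when $\K=\BA$, and $W$ when $M=\CPC$.
\end{definition}

One may read $X$ as the set of realizations of actions, and $R(w)$ as the set of those not yet excluded in the information state $w$.

\begin{theorem}\label{th:kripke}
Let $\K\in\{\BA,\HA\}$ and $M\in\{\CPC,\IPC\}$. Then $\Gamma\vdash\varphi$ iff every world of a relational model that forces $\Gamma$ also forces $\varphi$. For finite $\Gamma$, finite models suffice.
\end{theorem}
\begin{proof}
\emph{Soundness.} The three clauses define maps $\Eq,\Pm,\Fb$ on $\Up(X)$ with values in $\Up(W)$. For each $w$, restriction to $R(w)$ is a Heyting homomorphism. The algebra $\Up(R(w))$, with the principal ideals of $P\cap R(w)$ and $F\cap R(w)$, is a Segerberg structure. So the conditions for weak coherence hold at each $w$, and theorems are forced everywhere. The deduction theorem handles premises.

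\emph{Completeness.} Let $h$ be an interpretation in a coherent algebra $\bD$ that sends $\Gamma$ to $\top$ and refutes $\varphi$. Let $W$ be the poset of prime filters of $\bH$, and write $\bD_w=\langle\bA_w,P_w,F_w\rangle$ for the fibre at $w$. Let $X_w$ be the poset of prime filters of $\bA_w$, and let $X$ be the disjoint union of the $X_w$. Put $R(w)=\bigcup_{w'\supseteq w}X_{w'}$. For $x\in X_w$, put $x\in P$ iff $x$ meets $P_w$, put $x\in F$ iff $x$ meets $F_w$, and put $x\in v(\sa)$ iff $[h(\sa)]\in x$. A filter meeting both ideals would contain $0$, so $P$ and $F$ are disjoint. Finally, let $v(p)=\{w:h(p)\in w\}$.

By the prime filter representation of $\bA_w$, the set $v(\alpha)\cap X_w$ consists of the prime filters containing $[h(\alpha)]$. By the prime filter theorem, it is included in $P$ iff $[h(\alpha)]\in P_w$, that is, iff $h(\Pm(\alpha))\in w$. Applying this to all $w'\supseteq w$ shows that $w\Vdash\Pm(\alpha)$ iff $h(\Pm(\alpha))\in w$. The same argument works for $\Fb(\alpha)$, and for $\alpha=\beta$ because prime filters separate elements. The prime filter representation of $\bH$ extends the equivalence to all formulas. Thus every world forces $\Gamma$, and some world does not force $\varphi$.

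If $\Gamma$ is finite, apply the construction to a finite algebra refuting $\bigwedge\Gamma\to\varphi$, which exists by Theorem~\ref{th:five}.
\end{proof}

\subsection{Interpolation}

A logic $\DAL(\K,M)$ has \emph{Craig interpolation} if, whenever $\vdash\varphi\to\psi$, there is a formula $\chi$ such that $\vdash\varphi\to\chi$ and $\vdash\chi\to\psi$, and every basic action symbol and proposition symbol of $\chi$ occurs in both $\varphi$ and $\psi$. Maksimova~\cite{Mak77} proved that exactly seven intermediate logics have the corresponding property, among them $\IPC$ and $\CPC$.

In view of Theorem~\ref{th:five}, one might expect interpolation to pass from $L$ and $M$ to $\DAL(\K_L,M)$. It does so only for Boolean actions. The obstruction is a failure of amalgamation for Segerberg structures; see~\cite{Bac75} for the general link between the two properties.

\begin{theorem}\label{th:interp}
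Let $\K$ be a quasi-variety of Heyting algebras with a non-trivial member. Then $\DAL(\K,M)$ has Craig interpolation iff $\K=\BA$ and $M$ has Craig interpolation. Hence exactly seven of these logics have it. They include $\DAL(\mathsf{Prop})$ and $\DAL(\mathsf{IPL})$, but neither $\DAL(\mathsf{IAL})$ nor $\DAL(\mathsf{INT})$.
\end{theorem}
\begin{proof}
\emph{The actions must be Boolean.} The class $\K$ contains $\mathbf 2$, and so includes $\BA$. Suppose $\K\ne\BA$. Some member then has an element $c=a\sqcup\bar a\ne1$. As $\bar c=0$, the set $\{0,c,1\}$ is a three-element subalgebra, and it belongs to $\K$. Consider
\begin{equation}\label{eq:nointerp}
\big(\Fb(\sa)\land\Pm(\bar\sa)\big)\to\big(\Pm(\sbb)\to\Pm(\bar{\bar\sbb})\big).
\end{equation}
In a structure with $a\in F$ and $\bar a,b\in P$, we have $a\sqcap b=0$. So $b\le\bar a$, whence $\bar{\bar b}\le\bar a$ and $\bar{\bar b}\in P$. By Corollary~\ref{cor:basic}(1), formula~\eqref{eq:nointerp} is a theorem. An interpolant for it contains no basic action symbols and no proposition symbols.

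Now take the following two structures.
\begin{itemize}
\item In $\mathbf2\times\mathbf2$, let $v(\sa)=(1,0)$, and let $F$ and $P$ be the principal ideals of $(1,0)$ and $(0,1)$. The antecedent of~\eqref{eq:nointerp} is true.
\item In $\{0,c,1\}$, let $v(\sbb)=c$, $P=\{0,c\}$ and $F=\{0\}$. The consequent of~\eqref{eq:nointerp} is false.
\end{itemize}
In both, actions without basic symbols are evaluated in the subalgebra $\{0,1\}$, and $1\notin P\cup F$. So the two structures, viewed as coherent algebras with $\bH=\mathbf2$, give an interpolant the same value. By soundness it would be true in the first and false in the second, a contradiction.

\emph{The logic $M$ must have interpolation.} Given an implication in $M$, take an interpolant in $\DAL(\K,M)$ and replace its atoms by $\top$. By Corollary~\ref{cor:basic}(3), the result is an interpolant in $M$.

\emph{Sufficiency.} Let $\K=\BA$, let $M$ have interpolation, and suppose $\vdash\varphi\to\psi$. Divide the basic action symbols of these formulas into those only in $\varphi$, those in both, and those only in $\psi$. Let $i$, $j$ and $k$ range over the minterms in these three sets, respectively. A minterm is a meet containing each symbol of the set or its complement; the only minterm over the empty set is $1$. Let $O$ range over $\{\Pm,\Fb\}$, and write $\sd$ for symmetric difference.

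By Corollary~\ref{cor:basic}(1), $\alpha=\beta$ is provably equivalent to $\Pm(\alpha\sd\beta)\land\Fb(\alpha\sd\beta)$. Likewise, $O(\alpha)$ is provably equivalent to the conjunction of the $O(m)$ over the minterms $m$ in the normal form of $\alpha$. So there are formulas $\varphi_0$ and $\psi_0$ without atoms that become equivalent to $\varphi$ and $\psi$ under the substitution
\[
u^O_{ij}\mapsto O(i\sqcap j),\qquad v^O_{jk}\mapsto O(j\sqcap k),\qquad w^O_j\mapsto O(j)
\]
for new symbols $u^O_{ij},v^O_{jk},w^O_j$. Here $\varphi_0$ uses only the $u^O_{ij}$ and the proposition symbols of $\varphi$, and $\psi_0$ uses only the $v^O_{jk}$ and the proposition symbols of $\psi$. The same substitution turns the following two formulas into theorems:
\[
\lambda=\bigwedge_{O,j}\Big(w^O_j\leftrightarrow\bigwedge_i u^O_{ij}\Big),\qquad
\lambda'=\bigwedge_{O,j}\Big(w^O_j\leftrightarrow\bigwedge_k v^O_{jk}\Big).
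\]
It is enough to show that $M$ contains $(\lambda\land\varphi_0)\to(\lambda'\to\psi_0)$. An interpolant for this implication uses only the $w^O_j$ and shared proposition symbols, so the substitution turns it into an interpolant for $\varphi\to\psi$.

Suppose the implication is not in $M$. By $(*)$, some valuation $g$ in an $M$-algebra $\bH$ sends $\lambda$, $\lambda'$ and $\varphi_0$ to $\top$, but not $\psi_0$. Let $\bA$ be the powerset algebra of the set of triples $(i,j,k)$, and put
\[
O(a)=\bigwedge_{(i,j,k)\in a}\big(g(u^O_{ij})\lor g(v^O_{jk})\big),\qquad
\Eq(a,b)=\Pm(a\sd b)\land\Fb(a\sd b).
\]
This algebra is weakly coherent. Conditions 1--3 and $\Eq(a,a)=\top$ are immediate. Conditions 4, 5, 7 and 8 follow from 1 and 2 and the inclusions
\[
b\subseteq a\cup(a\sd b),\qquad b\sd c\subseteq(a\sd b)\cup(a\sd c),\qquad o(\vec a)\sd o(\vec b)\subseteq\textstyle\bigcup_l(a_l\sd b_l).
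\]
Let $h$ agree with $g$ on proposition symbols, and send each basic action symbol to the set of triples in which it occurs uncomplemented. Using distributivity, then $\lambda'$, and then $\lambda$, we obtain
\[
h(O(i\sqcap j))=g(u^O_{ij})\lor\bigwedge_k g(v^O_{jk})=g(u^O_{ij})\lor g(w^O_j)=g(u^O_{ij}).
\]
Symmetrically, $h(O(j\sqcap k))=g(v^O_{jk})$. Thus $h(\varphi)=\top$ and $h(\psi)\ne\top$, contrary to soundness.
\end{proof}

\subsection{A Kleene Algebra of Actions}

Relation algebras and Kleene algebras form action classes, so Theorems~\ref{th:complete} and~\ref{th:reduction} apply to both. The equational theory of relation algebras is undecidable~\cite{TG87}, and hence so are the corresponding logics. Kleene algebras have a useful decidable fragment.

Let $\KA$ be the quasi-variety of Kleene algebras, with choice $\sqcup$, zero $0$, composition $\cdot$, unit $\iota$ and iteration ${}^*$. Actions are now regular expressions, and $\|\alpha\|$ is the language of $\alpha$. Kozen's theorem~\cite{Koz94} states that $\alpha=\beta$ holds in all Kleene algebras iff $\|\alpha\|=\|\beta\|$. Let $\Lambda_0$ consist of the atoms $\alpha=0$, $\Pm(\alpha)$ and $\Fb(\alpha)$. The proof of the second item below extends Cohen's elimination of hypotheses $\alpha=0$~\cite{Coh94} to the two ideals.

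\begin{theorem}\label{th:kleene}
\leavevmode
\begin{enumerate}
\item For every $M$, the logic $\DAL(\KA,M)$ is undecidable and lacks the FMP.
\item If $M$ has the FMP, every unprovable $\Lambda_0$-formula is refuted in a finite coherent algebra. Provability of $\Lambda_0$-formulas is decidable if $M$ is, and is $\mathrm{PSPACE}$-complete if $M$ is $\IPC$ or $\CPC$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Every Kleene algebra is a monoid, and every monoid embeds in the Kleene algebra of its subsets. So the undecidable word problem for monoids reduces to $Q(\KA)$. Also, $x\cdot y=\iota$ implies $y\cdot x=\iota$ in finite monoids, but not in the bicyclic monoid. So $\KA$ is not generated by its finite members. Apply the last sentence of Theorem~\ref{th:main}.

(2) Let $S\cup\{q\}\subseteq\Lambda_0$ be finite, and let $\Sigma$ be its set of basic action symbols. Let $\zeta$, $\pi$ and $\varrho$ be the joins of the actions $\alpha$ for which $S$ contains, respectively, $\alpha=0$, $\Pm(\alpha)$ and $\Fb(\alpha)$. Put
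\[
Z=\Sigma^*\big(\|\zeta\|\cup(\|\pi\|\cap\|\varrho\|)\big)\Sigma^*.
\]
According as $q$ is $\alpha=0$, $\Pm(\alpha)$ or $\Fb(\alpha)$, let $\beta$ be $0$, $\pi$ or $\varrho$. We claim that
\begin{equation}\label{eq:kleene}
S\vDash q\quad\text{iff}\quad\|\alpha\|\subseteq Z\cup\|\beta\|.
\end{equation}

Suppose the inclusion holds, and take a structure in which $S$ is true. Let $\gamma$ be a regular expression for $\|\pi\|\cap\|\varrho\|$. By Kozen's theorem, the value of $\gamma$ lies below those of $\pi$ and $\varrho$. It is therefore in both ideals, and equals $0$. So the expression $(\bigsqcup\Sigma)^*\cdot(\zeta\sqcup\gamma)\cdot(\bigsqcup\Sigma)^*$ for $Z$ has value $0$. By Kozen's theorem again, the value of $\alpha$ lies below that of $\beta$, and $q$ is true.

Suppose instead that a word $w\in\|\alpha\|$ lies outside $Z\cup\|\beta\|$. Let $N$ be the finite set of contiguous subwords of $w$. The subsets of $N$ form a Kleene algebra when concatenation and iteration discard words outside $N$. The valuation $\sa\mapsto\{\sa\}\cap N$ sends each action $\delta$ to $\|\delta\|\cap N$. Since $w\notin Z$, the set $N$ is disjoint from $\|\zeta\|$ and from $\|\pi\|\cap\|\varrho\|$. Hence the principal ideals of $\|\pi\|\cap N$ and $\|\varrho\|\cap N$ give a finite witness for $S\nvDash q$. This proves~\eqref{eq:kleene}.

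Both sides of the inclusion in~\eqref{eq:kleene} have nondeterministic automata of polynomial size, so it can be decided in polynomial space. Propositions~\ref{prop:transfer} and~\ref{prop:pspace} now give everything but hardness. By~\eqref{eq:kleene}, $\Pm(\beta)\to\Pm(\alpha)$ is a theorem iff $\|\alpha\|\subseteq\|\beta\|$. This problem is PSPACE-hard~\cite{MS72}.
\end{proof}

\section{Final Remarks}\label{sec:final}

Once equality is required to be coherent, the modularity proposed in~\cite{ACCF25} extends well beyond completeness. For lattice-based actions, the finite model property and decidability hold exactly when they hold for both components. Interpolation shows a limit of this principle, since it fails for all non-Boolean quasi-varieties of Heyting algebras.

We leave two questions open. The first is whether $\DAL(\HA,M)$ is in PSPACE whenever $M$ is. We have shown this for $M=\IPC$ and $M=\CPC$, but Lemma~\ref{lem:slice} handles only constraints in NP. The second is whether the implications from right to left in Theorem~\ref{th:main} hold without meets. Lemma~\ref{lem:elim} uses a meet to express the disjointness of the two ideals by one equation.

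\end{document}
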